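\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\vs}{v_{\rm s}}
\newcommand{\vg}{v_{\rm g}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\suf}{\mathrm{suf}}
\newcommand{\calL}{\mathcal{L}}

\title{\bf Motion planning with several risk zones:\\
the exponent doubles with every zone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Salzman, Hou and Srinivasa plan on a roadmap under a penalty for consecutive
time spent in a risk zone. They make up for the lack of optimal substructure by
keeping one search label per point of entry into the zone. We determine how far
this extends to $k$ overlapping zones, each with its own exposure clock and time
scale, on undirected roadmaps with lengths given in binary. When each zone has a
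hard exposure limit and $k$ is fixed, the worst-case number of non-dominated
labels at a bounded-degree vertex is $\Theta(n_B^{2^k-1})$, where $n_B$ counts
incidences between edges and zone boundaries. One entry point per zone would
give only $n_B^k$. For exponential penalties and every fixed $k\ge6$, we
construct roadmaps with $m$ edges on which every path within even an exponential
factor of the optimal cost traverses $\Omega(m^{2^{k-6}})$ edges. Deciding
whether hard limits can be met is PSPACE-complete with logarithmically many
zones, and needs time $N^{\Omega(2^k)}$ on inputs of size $N$ under the
Exponential Time Hypothesis. The order $2^k$ is tight: hard limits can be
handled exactly in time $N^{O(2^k)}$, and exponential penalties within a factor
$1+\varepsilon$ in time $(N/\varepsilon)^{O(2^k)}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In this paper we study a robot that must avoid long uninterrupted exposure to
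each of several hazards. Salzman, Hou and Srinivasa~\cite{SHS17} treat one
hazard. Their cost has no optimal substructure, since a costlier arrival at a
vertex may be the less exposed one. However, among the paths that entered the
risk zone at the same point, only one has to be kept. With $n_B$ entry points
this leaves $n_B$ labels per vertex, and a Dijkstra-type search takes
$O(n_Bn\log n+n_Bm)$ time on a roadmap with $n$ vertices and $m$ edges.

Their applications naturally involve more than one clock. Hiding from one
observer does not hide the robot from another, and releasing one lock does not
release the rest. For $k$ zones, the obvious extension is to remember one entry
point per zone, for $n_B^k$ labels per vertex. We show that this is too few
already for two zones, and that the right exponent grows like $2^k$.

A small example shows the reason. Place three bundles of parallel routes in
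series. Each route has two edges, joined at a \emph{gate}. The routes are
indexed by $x,y\in\{-1,0,1\}$ and $z\in\{-2,\dots,2\}$, and their edge lengths
differ from a large common value by
\[
(-99x,\ 98x),\qquad(-100y,\ 198y),\qquad(-98z,\ 100z).
\]
Let a risk zone extend from the gates of the first bundle to those of the
third, with an exposure limit that amounts to $98(x+y-z)\le0$. The best choice
is then $z=x+y$. The robot saves time $x+100y$ before the middle gate and loses
twice as much after it. Thus the three bundles act as \emph{one} bundle with nine
routes.

Our lower bounds rest on two insights:
\begin{enumerate}
\item The example can be substituted into itself. Each substitution uses one
more zone and enlarges the roadmap by a constant factor, but it \emph{squares}
the number of routes that are imitated. So $j$ zones encode $2^j$ digits in an
arrival time.
\item Six further zones carry these digits around cycles without error and
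prevent the robot from turning back. The roadmap then simulates a machine with
$2^j$ counters.
\end{enumerate}

Throughout, lengths are given in binary, and different zones may have different
limits or penalty rates. For hard limits and fixed $k$, the first insight gives
a vertex of degree two with $\Omega(n_B^{2^k-1})$ non-dominated labels
(Sec.~\ref{sec:gadget}). We prove a matching upper bound
(Sec.~\ref{sec:count}). At $k=1$ it is the linear bound of~\cite{SHS17}.

The second insight gives bounds that apply to any planner
(Sec.~\ref{sec:complexity}). For fixed $k\ge6$ and exponential penalties, every
path within a factor $2^N$ of optimal may need $\Omega(m^{2^{k-6}})$ edges, where
$N$ is the input size. This bound is unconditional. Deciding whether hard limits
can be met takes time $N^{\Omega(2^k)}$ under the Exponential Time Hypothesis
(ETH), and is PSPACE-complete with $O(\log n)$ zones.

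Finally, we give an approximation scheme for exponential penalties whose
exponent is $O(2^k)$, so the lower bounds have the right order
(Sec.~\ref{sec:fptas}). Some approximation is needed unless P${}={}$NP, because
exact minimization is NP-hard for two zones.

\section{Related work}
\label{sec:related}

\subsection{Planning with resets}
Besides~\cite{SHS17}, a single budget that is renewed on a safe set was studied
by Takei et al.~\cite{T15}, with an application to prolonged visibility, and
by Surur and Ornik~\cite{SO26} for polytopic safe sets. Br\'azdil et
al.~\cite{B12} study consumption games, in which several resources are consumed
and reloaded independently. They obtain polynomial time for a fixed number of
resources and bounded consumption values. Our hard limits are a one-player case
in which all active resources are consumed at the same rate. For this case we
need no bound on the values, and we determine the order of the exponent.

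\subsection{Deadlines and clocks}
The closest lower bound that we know is due to Ho and Ouaknine~\cite{HO15}. They
prove that patrolling targets with individual revisit deadlines is
PSPACE-complete, and that solutions may be exponentially long. Every vertex has
its own clock there, and each stored bit is preserved by its own opposing
deadlines. We also use opposing deadlines to force an equality. The new point is
that the number of stored digits is exponential in the number of clocks.

Reachability in general timed automata is PSPACE-complete with just two
clocks~\cite{FJ15}. Such automata can also demand that a clock be \emph{large}.
Exposure limits cannot, and our upper bound shows that every fixed number of
them is tractable.

\subsection{Path planning}
We use multi-objective label setting~\cite{M84} and the rounding technique for
restricted shortest paths~\cite{H92}. Our upper bounds describe a path
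recursively by a prefix and a suffix that each miss some zone. This is the
decomposition that Green and Rees~\cite{GR52} used to prove that finitely
generated idempotent semigroups are finite.

\section{Problem formulation}
\label{sec:problem}

A \emph{roadmap} is an undirected graph with $n$ vertices, $m$ edges of positive
integer length, and distinct terminals $\vs,\vg$. For each zone
$i\in[k]=\{1,\dots,k\}$, every vertex and edge is either \emph{$i$-risky} or
\emph{$i$-safe}. The endpoints of an $i$-safe edge are $i$-safe, and the terminals
are safe for all zones. This corresponds to the refined roadmap of~\cite{SHS17},
whose edges are subdivided at zone boundaries. Paths are traversed at unit
speed. As in the algorithms of~\cite{SHS17}, they may revisit vertices and edges.
We count edges with multiplicity.

An \emph{$i$-border point} is a terminal, or an $i$-safe vertex incident to an
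$i$-risky edge. Let $Z(v)$ be the set of $i$ for which $v$ is an $i$-border point.
Call $v$ a \emph{border point} if $Z(v)\ne\emptyset$, and let $n_B$ be the sum of
the degrees of the border points. Apart from the terminals, this is twice the
count used in~\cite{SHS17}, where border points have degree two.

The $i$-border points cut a path from $\vs$ into \emph{$i$-stretches}. Each has a
\emph{type}: its edges are all $i$-safe or all $i$-risky. The \emph{exposure}
$\lambda_i(t)$ is the time since the path was last at an $i$-safe point. Given
rational rates $\alpha_i>0$, the cost of a path $\gamma$ is
\[
c(\gamma)=\sum_{i=1}^k\int e^{\alpha_i\lambda_i(t)}\,dt .
\]
An $i$-stretch of length $\ell$ thus costs $\ell$ if it is safe and
$(e^{\alpha_i\ell}-1)/\alpha_i$ if it is risky. The cost used in~\cite{SHS17} is
the case $k=\alpha_1=1$.

\medskip\noindent
\textbf{P1} \emph{Planning with exposure penalties.} Given a roadmap and rates
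$\alpha_1,\dots,\alpha_k$, find a path from $\vs$ to $\vg$ of minimal cost.

\medskip\noindent
\textbf{P2} \emph{Planning with exposure limits.} Given a roadmap and positive
integers $L_1,\dots,L_k$, call a path \emph{feasible} if $\lambda_i\le L_i$ at all
times for all $i$. Find a shortest feasible path from $\vs$ to $\vg$.

\medskip
An instance of P2 is \emph{solvable} if such a path exists. The input size in
bits is $N$. The \emph{label} of a feasible path from $\vs$ is the vector
consisting of its length and its $k$ final exposures. A label is \emph{useful} at
$v$ if it is coordinatewise minimal among the labels of feasible paths to $v$.

Every roadmap can be realized in $\mathbb R^3$ with Euclidean lengths and
rational coordinates. Put the vertices on a line, at distances less than $1$.
Give each edge its own rational unit vector perpendicular to the line. If the
edge has length $\ell$ and its endpoints are at distance $d$, follow this vector
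from one endpoint for a distance $(\ell^2-d^2)/(2\ell)$, then go straight to the
other. The total length is $\ell$, and no edges cross. The complement of the
$i$-safe vertices and edges is an open set, which serves as zone~$i$.

\section{Preliminaries}
\label{sec:prelim}

Steep penalties enforce limits, so we can carry out our constructions in P2.

\begin{lem}
\label{lem:rates}
Given an instance of P2 of size $N_0$, one can compute in polynomial time an
instance of P1 on the same roadmap, of size $N=O(kN_0)$, with the following
property. If the P2 instance is solvable, then every path from $\vs$ to $\vg$ of
cost at most $2^N$ times the optimum is feasible.
\end{lem}
\begin{proof}
We may assume that $N_0$ exceeds a suitable constant. Put $K=2^{3N_0}$ and
$\alpha_i=K/L_i$. A shortest feasible path never visits a vertex twice with the
same exposures. Its length is therefore at most $K$, and its cost at most
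$kKe^K$. An infeasible path has $\lambda_i\ge L_i+\frac12$ for half a unit of
time, for some $i$, so it costs at least $\frac12e^{K+K/(2L_i)}$. The ratio of the
two bounds is at least $\exp(2^{2N_0-1})/(2kK)>2^N$.
\end{proof}

We store vectors as the digits of a number. Below, $[-R,R]^h$ always denotes a
set of integer vectors, and $R\ge1$ is an integer. Summing a geometric series
gives the following.

\begin{observation}
\label{obs:sign}
Suppose that $g\in\mathbb Z^h$ has nonzero entries and
$|g_{i+1}|\ge(4R+1)|g_i|$ for all $i<h$. For nonzero $w\in[-4R,4R]^h$, the sum
$g\cdot w$ is nonzero and has the sign of its last nonzero term.
\end{observation}

\section{Lower bounds}
\label{sec:lower}

We first work with directed graphs. Every arc has length $D$ plus an integer
\emph{offset}, where $D$ is large and is chosen last. The offset of a path is the
sum of the offsets of its arcs. For each zone of the directed constructions, all
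complete risky stretches will have the same number of arcs. Its limit is $D$
times that number. Hence \emph{a risky stretch meets its limit exactly when its
offset is at most zero}. Whatever is not placed in a zone is safe for it.

\subsection{Doubling the number of digits}
\label{sec:gadget}

A \emph{gadget of order $0$} is a bundle of two-arc routes from an entry to an
exit. The middle vertices are its \emph{gates}. A \emph{gadget of order $j\ge1$}
consists of three gadgets $G_1,G_2,G_3$ of order $j-1$ in series, which share
zones $1,\dots,j-1$. Zone $j$ is everything strictly between the gates of $G_1$
and the gates of $G_3$. The gates of the new gadget are those of $G_2$.

A \emph{traversal} is a directed path from entry to exit. It has $3^j$ arcs before
its gate and $3^j$ after it. Let $p$ and $q$ be the offsets of these two halves.
For $A,B\in\mathbb Z^h$, the gadget \emph{realizes $(A,B)$ with range $R$} if
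\begin{enumerate}
\item[(a)] for every $x\in[-R,R]^h$, some feasible traversal has $p=A\cdot x$ and
$q=B\cdot x$; and
\item[(b)] every feasible traversal has a \emph{witness} $x\in[-R,R]^h$ with
$p\ge A\cdot x$ and $q\ge B\cdot x$.
\end{enumerate}
Let $\mu_i$ and $M_i$ be the smallest and the largest of
$|A_i|,|B_i|,|A_i+B_i|$. The pair $(A,B)$ is \emph{$Q$-separated} if $\mu_1>0$ and
$\mu_{i+1}\ge QM_i$ for all $i<h$.

\begin{lem}
\label{lem:gadget}
Let $h=2^j$ and $Q\ge4^{j+1}R$. Every $Q$-separated pair $A,B\in\mathbb Z^h$ is
realized with range $R$ by a gadget of order $j$. The gadget has $2R+1$ gates, at
most $6\cdot4^jR$ arcs, and offsets of absolute value at most $4^jRM_h$.
\end{lem}
\begin{proof}
For $j=0$, take one route with offsets $(Ax,Bx)$ for each $x\in[-R,R]$.

Let $j\ge1$. Let $A',B'$ consist of the odd-numbered coordinates of $A,B$, and
$A'',B''$ of the even-numbered ones. Put
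\[
T'=A'+B',\qquad T''=A''+B'',\qquad g=T''-B'.
\]
Negating the same coordinate of $A$ and $B$ affects neither separation nor (a)
and (b). So we may assume that $T''_i$ and $B'_i$ have the same sign for every $i$.
Since $|T''_i|>|B'_i|$, the entry $g_i$ also has this sign. We ask for the
following three gadgets:
\[
\begin{array}{c|cc|c|c}
 &\text{first vector}&\text{second vector}&\text{their sum}&\text{range}\\ \hline
G_1&T'-T''&g&A'&R\\
G_2&A''&B''-B'&g&R\\
G_3&-g&T''&B'&2R
\end{array}
\]

\emph{The three gadgets exist.} Up to sign, each vector in the table is singly
primed, doubly primed, or the difference of one of each kind. Its $i$th entry
therefore has absolute value between $\mu_{2i-1}$ and $2M_{2i}$. Here we use
$\mu_{2i}-M_{2i-1}\ge\mu_{2i-1}$. As $\mu_{2i+1}\ge QM_{2i}$, all three pairs are
$(Q/2)$-separated. Also $Q/2\ge4^j\cdot2R$, so the induction hypothesis applies.
It gives at most $6\cdot4^{j-1}(R+R+2R)$ arcs, and the claims on gates and
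offsets.

\emph{Property (a).} Let $x,y\in[-R,R]^{h/2}$ be the odd and even coordinates of
the given vector. Traverse $G_1,G_2,G_3$ according to $x$, $y$ and $x+y$. The
stretch in zone $j$ has offset $g\cdot x+g\cdot y-g\cdot(x+y)=0$, so the traversal
is feasible. The table gives $p=A'\cdot x+A''\cdot y$ and
$q=B'\cdot x+B''\cdot y$.

\emph{Property (b).} Take a feasible traversal. Let $x,y,z$ be witnesses for its
three parts, and put $w=z-x-y\in[-4R,4R]^{h/2}$. The stretch in zone $j$ has
offset at least $-g\cdot w$, so $g\cdot w\ge0$. The entries of $g$ and $B'$ have
equal signs, and in both vectors their absolute values grow by factors of at
least $Q/2\ge4R+1$. By Obs.~\ref{obs:sign}, $B'\cdot w\ge0$. Hence
\begin{align*}
p&\ge A'\cdot x+A''\cdot y,\\
q&\ge(B''-B')\cdot y+B'\cdot z
  =B'\cdot x+B''\cdot y+B'\cdot w\ \ge\ B'\cdot x+B''\cdot y .
\end{align*}
Interleaving $x$ and $y$ gives a witness.
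\end{proof}

From now on, for given $j$ and $R$, we set $h=2^j$, $Q=4^{j+1}R$ and
\[
a=\bigl(2Q,(2Q)^2,\dots,(2Q)^h\bigr).
\]
The pairs $(-a,2a)$, $(2a,-a)$ and $(a,-2a)$ are $Q$-separated, and
Obs.~\ref{obs:sign} applies to $a$.

\begin{thm}
\label{thm:labels}
For all $k,R\ge1$ there is an instance of P2 with $k$ zones, on an undirected
series-parallel roadmap with at most $6\cdot4^kR$ edges, in which some vertex of
degree two has at least
\[
(2R+1)^{2^k-1}\ \ge\ \bigl(n_B/(6\cdot4^k)\bigr)^{2^k-1}
\]
useful labels.
\end{thm}
\begin{proof}
Take a gadget of order $k$ that realizes $(-a,2a)$ with range $R$. Make its entry
and exit the terminals, and forget the directions. A path from $\vs$ to a gate
that ever moves backward has at least $3^k+2$ edges. Choose $D$ so large that
all such paths are longer than all forward paths to a gate.

Fix $x\in[-R,R]^h$ and take the traversal given by (a). Replace its first half by
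a path to the same gate whose label is useful and coordinatewise no larger. The
new half is no longer than the old one, so it is a forward path. We obtain a
feasible traversal with $p\le-a\cdot x$ and $q=2a\cdot x$. Its witness $x'$
satisfies $a\cdot x'\le a\cdot x$, so $p\ge-a\cdot x'\ge-a\cdot x$.

Thus some gate has a useful label of length exactly $3^kD-a\cdot x$. These
$(2R+1)^h$ lengths are distinct by Obs.~\ref{obs:sign}, and there are only $2R+1$
gates. The last inequality of the theorem follows from $n_B\le2m$.
\end{proof}

\subsection{Simulating counters}
\label{sec:counters}

A \emph{counter system} with $h$ counters and range $R$ has a set of states, two
of which are distinguished as initial and final. It has $t\ge1$ transitions
$(u,c,u')$, where $u,u'$ are states and $c\in[-2R,2R]^h$. A transition leads from
$u$ to $u'$ and adds $c$ to the vector of counters, which must stay in $[-R,R]^h$.
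An \emph{accepting run} leads from the initial to the final state, and has all
counters zero at both ends.

\begin{lem}
\label{lem:simulate}
Let $h=2^j$. From a counter system one can construct, in time polynomial in $h$,
$R$ and $t$, an undirected instance of P2 with $j+6$ zones, $O(h^2Rt)$ edges and
numbers of $O(h\log(2hR))$ bits. It is solvable if and only if there is an
accepting run. Every feasible path from $\vs$ to $\vg$ has at least as many edges
as the shortest accepting run has steps.
\end{lem}
\begin{proof}
\emph{Cells.} The \emph{cell} $C(\delta)$ consists of four parts in series: a
gadget realizing $(2a,-a)$, an arc of offset $-\delta$, a \emph{marked} arc of
offset $\delta$, and a gadget realizing $(a,-2a)$. Both gadgets have order $j$ and
range $R$. Zone $j+1$ lies strictly between their gates.

If a feasible traversal of the cell has witnesses $x,z$ in the two gadgets, then
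zone $j+1$ forces $-a\cdot x+a\cdot z\le0$. So the offsets $p$ before and $q$
after the marked arc satisfy
\begin{equation}
\label{eq:cell}
p\ge a\cdot x-\delta,\qquad q\ge-a\cdot x,\qquad p+\delta+q\ge0 .
\end{equation}
We call $x$ the witness of the cell. For every $x\in[-R,R]^h$, taking $z=x$ in (a)
gives a feasible traversal with equality throughout~\eqref{eq:cell}.

A \emph{blank cell} is a single path with as many arcs as a traversal of a cell.
Its offsets are zero, it has a marked arc in the same position, and it avoids
zones $1,\dots,j+1$. It satisfies~\eqref{eq:cell} with equality for $\delta=0$ and
witness $0$.

\emph{Links.} Create a vertex for each state. For each transition $(u,c,u')$, join
$u$ to $u'$ by a \emph{link}, which is $C(a\cdot c)$ followed by $C(-a\cdot c)$.
Join a new vertex $\vs$ to the initial state, and the final state to a new vertex
$\vg$, by links made of two blank cells.

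The safe set of zone $j+2$ consists of the marked arcs of the first cells of all
links, with their endpoints. It also contains the part of the initial link
before that arc and the part of the final link after it. Everything else is
risky. Define zone $j+3$ in the same way using second cells. All links have the
same layout, so within each of these zones all risky stretches have equally many
arcs.

Consider a feasible directed path from $\vs$ to $\vg$. Number its links
$0,\dots,T+1$. Let $c_1,\dots,c_T$ be the vectors of its transitions, and put
$c_{T+1}=0$. Let $x_r,y_r$ be the witnesses of the two cells of link $r$, so that
$x_0=y_0=x_{T+1}=y_{T+1}=0$. A risky stretch of zone $j+2$ or $j+3$ consists of the
end of one cell, a whole cell, and the beginning of a third.
By~\eqref{eq:cell}, feasibility implies
\begin{equation}
\label{eq:step}
a\cdot(x_r-x_{r-1}-c_r)\le0,\qquad a\cdot(y_r-y_{r-1}+c_r)\le0
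\qquad(1\le r\le T+1).
\end{equation}
The $2(T+1)$ left-hand sides sum to zero, so each of them is zero. By
Obs.~\ref{obs:sign}, $x_r=x_{r-1}+c_r$. Thus $x_0,\dots,x_T$ are the counter values
of an accepting run.

Conversely, take an accepting run with values $x_r$ and put $y_r=-x_r$. Traverse
each cell with equality in~\eqref{eq:cell}. Every risky stretch of zones $j+2$ and
$j+3$ then has offset zero, so the path is feasible.

\emph{Removing directions.} Let $D$ be ten times the largest absolute offset.
Replace each arc by a path of three edges, each as long as the arc. The new edges
and vertices lie in the same zones as the arc, and all limits are tripled. Give
the old vertices color $0$, and the new vertices of each arc colors $1$ and $2$, in
that order. For each color add a zone with limit $3.5D$, whose safe set consists
of the terminals and the vertices of that color. Now forget the directions.

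Forward paths meet the new limits, since three edges have length at most $3.3D$.
Conversely, a feasible path from $\vs$ to $\vg$ contains a feasible subpath from
$\vs$ to $\vg$ with no terminal in its interior. Any three consecutive interior
vertices of this subpath have different colors. Otherwise four edges, of total
length at least $3.6D$, would lie in one risky stretch of a missing color. The
first two interior vertices have colors $1$ and $2$. The colors therefore continue
$0,1,2,0,\dots$, and the subpath moves only forward.

The size bounds follow from Lemma~\ref{lem:gadget}.
\end{proof}

\subsection{Computational complexity}
\label{sec:complexity}

We start with an unconditional bound for every planner that lists its path.

\begin{thm}
\label{thm:long}
For all $k\ge6$ and $R\ge1$ there is a solvable instance of P2 with $k$ zones and
$m=O(8^kR)$ edges in which every feasible path from $\vs$ to $\vg$ has at least
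\[
(2R+1)^{2^{k-6}}
\]
edges. For suitable rates on the same roadmap, so does every path whose cost in
P1 is within a factor $2^N$ of the optimum.
\end{thm}
\begin{proof}
Let $h=2^{k-6}$, and let $e_1,\dots,e_h$ be the unit vectors. Use one state besides
the initial and final ones. The transition into it and the transition out of it
both add $(-R,\dots,-R)$. It has $h$ loops, and the $i$th adds
$e_i-2R(e_1+\dots+e_{i-1})$.

Loop $i$ applies exactly when the first $i-1$ counters equal $R$ and the $i$th is
less than $R$. So the loops increment an $h$-digit number in base $2R+1$. The only
accepting run counts from $(-R,\dots,-R)$ to $(R,\dots,R)$, through all $(2R+1)^h$
vectors. Apply Lemma~\ref{lem:simulate} with $t=h+2$, and then
Lemma~\ref{lem:rates}.
\end{proof}

For fixed $k$ the bound is $\Omega(m^{2^{k-6}})$. For $R=1$ it is
$2^{\Omega(m^{1/3})}$, with only $O(\log m)$ zones.

The difficulty remains when no path has to be listed. ETH~\cite{IP01} states
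that for some $\beta>0$, 3-SAT on $s$ variables cannot be solved in time
$2^{\beta s}s^{O(1)}$.

\begin{thm}
\label{thm:hard}
(i) Solvability of P2 is PSPACE-complete, even with $k=O(\log n)$ zones.
(ii) Under ETH there is $\kappa>0$ such that, for every fixed $k\ge6$, no algorithm
running in time $O(N^{\kappa2^k})$ decides solvability of P2, or finds a path within
a factor $2^N$ of the optimum of P1.
\end{thm}
\begin{proof}
A counter system can test whether a counter equals $b$. It adds $R-b$, then
$-2R$, then $R+b$. This stays in range exactly when the value was $b$, and it
restores that value.

(i) A path can be guessed while storing only a vertex and $k$ exposures, so the
problem is in PSPACE by Savitch's theorem. For hardness, take a polynomial-space
Turing machine with a binary tape of $h$ cells, where $h$ is a power of two. Keep
the tape in $h$ counters of range $1$, and the control state and head position in
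the state. Transitions load the input, test and update the scanned cell, and
clear the tape on acceptance. Lemma~\ref{lem:simulate} gives an instance of
polynomial size with $\log_2h+6$ zones and more than $h$ vertices.

(ii) Split the $s$ variables of a 3-CNF formula evenly into $h=2^{k-6}$ groups, and
let $R=2^{\lceil s/h\rceil}$. Each counter first guesses a value that encodes an
assignment to its group. For each clause in turn, the system chooses a counter
and a value that satisfies the clause, and tests for that value. Finally it
subtracts a guessed value from each counter. An accepting run exists exactly when
the formula is satisfiable.

There are $Rs^{O(1)}$ transitions, so Lemmas~\ref{lem:simulate} and~\ref{lem:rates}
give instances of size $N=2^{2s/h}s^{O(1)}$. An approximate solution of P1 decides
solvability, since we can check whether it is feasible. Either algorithm would
therefore solve 3-SAT in time $2^{128\kappa s}s^{O(1)}$. Take $\kappa=\beta/128$.
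The time to build the instance, $N s^{O(1)}$, is within this bound if
$\kappa2^k\ge1$. If $\kappa2^k<1$, the claim holds because a sublinear algorithm
cannot read all edge lengths of two long parallel routes, although any one of
them may determine the answer.
\end{proof}

Exact minimization of the exponential cost is hard much sooner.

\begin{thm}
\label{thm:np}
Solving P1 exactly is NP-hard for two zones, even with equal rates.
\end{thm}
\begin{proof}
We use rates $1$ and rational lengths. Multiplying all lengths by a common
denominator, and dividing the rates by it, only rescales the cost.

Take a Subset Sum instance with positive integers $w_1,\dots,w_s$ of sum $W$ and
target $b\le W$. Put $\theta=1/(20s^2W)$ and $\nu=e^{1+\theta b}<3$. Connect $s$
pairs of parallel routes in series, and let zone $1$ contain everything but the
terminals. In pair $r$, one route is a $2$-safe edge of length $1/s+\theta w_r$.
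The other has length $1/s$. It consists of a $2$-risky edge of length $\rho_r$ and
a $2$-safe edge, where
\[
e^{\rho_r}-1-\rho_r=(1+\nu)\theta w_r .
\]
The right-hand side is less than $1/(5s^2)$, so $\rho_r<1/s$. All vertices are
$2$-safe.

Every path from $\vs$ to $\vg$ has a $1$-stretch that traverses a route of each
pair. So some forward path is optimal. Suppose a forward path takes the
single-edge routes of items with total weight $X$. With $u=\theta(X-b)$, its cost
is
\[
(e^{1+\theta X}-1)+(1+\theta X)+(1+\nu)\theta(W-X)=\nu(e^u-u)+\text{const}.
\]
Since $|u|\le1$, we have $e^u-u\ge1+u^2/3$. A path with $X=b$, if there is one, thus
beats every path with $X\ne b$ by at least $\theta^2/3$. Rounding each $\rho_r$ to
within $\theta^2/(100s)$ preserves a positive gap.
\end{proof}

\section{Matching path-finding algorithms}
\label{sec:upper}

A \emph{segment} $\pi$ is a path with at least one edge that starts at a border
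point. Its \emph{content} $S(\pi)$ is the union of $Z(v)$ over its interior
positions. For $i\in S(\pi)$, its \emph{$i$-head} is the length up to its first
interior $i$-border point, and its \emph{$i$-tail} is the length after the last one.
The $i$-stretches between these two positions are its \emph{inner stretches}. The
\emph{profile} of $\pi$ consists of its first and last directed edges, its content,
its heads and tails, and its length.

If $S=S(\pi)\ne\emptyset$, let $\pre(\pi)$ be the part of $\pi$ up to the first
interior position by which every zone of $S$ has occurred in the interior. Define
$\suf(\pi)$ symmetrically, from the other end. Both are segments whose content is a
proper subset of $S$. The profile of $\pre(\pi)$ determines $S$, which is its
content together with $Z$ of its last vertex. It also determines all heads of
$\pi$, since each is either a head of $\pre(\pi)$ or the length of $\pre(\pi)$.
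Likewise, the profile of $\suf(\pi)$ determines all tails.

Say that $\pi'$ \emph{can replace} $\pi$ if they have the same first edge, last edge
and content, and the length, heads and tails of $\pi'$ are no larger than those
of~$\pi$.

\begin{lem}
\label{lem:replace}
Suppose that $\pi'$ can replace $\pi$. Substituting $\pi'$ for $\pi$ in a path
exchanges the inner stretches of $\pi$ for those of $\pi'$. The remaining stretches
keep their types and do not get longer. If the path is a segment, the new segment
can replace the old one.
\end{lem}
\begin{proof}
If $i\notin S(\pi)$, then $\pi$ and $\pi'$ each lie within one $i$-stretch. Its type
is that of their common first edge, and it does not get longer. If $i\in S(\pi)$,
the only affected $i$-stretches besides the inner ones contain the head or the
tail. Their types are those of the first and last edges, and they do not get
longer either. The same two cases show that the heads and tails of an enclosing
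segment do not increase. Its end edges and content are unchanged.
\end{proof}

\subsection{Exposure limits via incremental search}
\label{sec:count}

\begin{thm}
\label{thm:count}
In every instance of P2, a vertex $v\ne\vs$ has at most
$\deg(v)\,(2n_B)^{2^k-1}$ useful labels. Consequently P2 can be solved in time
$N^{O(2^k)}$.
\end{thm}
\begin{proof}
Call a segment \emph{tight} if it is part of a feasible path with a useful label.
If the profiles of two tight segments agree except possibly in length, then the
lengths agree too. Otherwise, substitute the shorter segment for the longer one.
By Lemma~\ref{lem:replace}, the path stays feasible and its final exposures do not
increase. But it gets shorter, which contradicts usefulness.

Hence the profile of a tight segment with empty content is determined by its
first and last edges. The profile of any other tight segment $\pi$ is determined by
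the profiles of $\pre(\pi)$ and $\suf(\pi)$, which are also tight.

Let $b_j$ be the maximum number of profiles of tight segments that have a given
last edge and content of size at most $j$. There are $n_B$ directed edges that
leave border points, and $n_B$ that enter them. Since $\pre(\pi)$ ends at a border
point,
\[
b_0\le n_B,\qquad b_j\le n_B+(n_Bb_{j-1})\,b_{j-1}.
\]
By induction, $b_j\le(2n_B)^{2^{j+1}-1}$.

Now let $\gamma$ be a path to $v$ with a useful label. Put $\pi=\suf(\gamma)$ if
$S(\gamma)=[k]$, and $\pi=\gamma$ otherwise. Then $|S(\pi)|\le k-1$, and $\pi$
starts at an $i$-border point for every $i\notin S(\pi)$. So the profile of $\pi$
determines the final exposures of $\gamma$. A useful label at $v$ is determined by
its exposures, so there are at most $\deg(v)\,b_{k-1}$ of them.

To solve P2, extend labels along edges in lexicographic order, length first.
Discard a label if it violates a limit or is coordinatewise at least a label
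already kept at its vertex. This is the usual label-setting search~\cite{M84}. It
keeps exactly the useful labels, and takes time polynomial in $N$ and their
number.
\end{proof}

\subsection{Exposure penalties via precomputation}
\label{sec:fptas}

The precomputation algorithm of~\cite{SHS17} tabulates paths between pairs of
border points. We build such a table once for each size of content.

\begin{thm}
\label{thm:fptas}
For $0<\varepsilon\le1$, a path whose cost is within a factor $1+\varepsilon$ of the
optimum of P1 can be found in time $(N/\varepsilon)^{O(2^k)}$.
\end{thm}
\begin{proof}
\emph{Scaling.} Assume the terminals are connected. The optimum $c^*$ lies between
$1$ and $\exp(2^{O(N)})$, as any simple path shows. We give a procedure that, for a
given $U\ge c^*$, finds a path of cost at most $(1+\varepsilon/3)U$. Binary search
over the powers of $1+\varepsilon/3$ then proves the theorem, with polynomially
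many calls.

The bound on $c^*$ implies that all exposures along an optimal path are at most
$2^{O(N)}$. Such a path never visits a vertex twice with the same exposures, so it
has at most $J=2^{O(kN)}$ stretches. Put $\eta=\varepsilon/(12k)$, and add
$\delta=\eta U/J$ to the cost of every stretch. The optimal path now costs at most
$(1+\eta)U$.

In this proof all segments also end at border points. The \emph{inner cost} of a
segment is the total cost of its inner stretches. It is either zero or at least
$\delta$. A \emph{$\rho$-cover} of $\pi$ is a segment that can replace $\pi$ and has
at most $\rho$ times its inner cost. By Lemma~\ref{lem:replace}, for $\rho\ge1$,
cutting a segment into pieces and substituting a $\rho$-cover for each piece gives a
$\rho$-cover of the whole.

\emph{Tables.} We construct sets $\calL_0,\dots,\calL_k$ of segments. The set
$\calL_j$ will contain a $(1+\eta)^{2j}$-cover of every segment with content of size
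at most $j$ and inner cost at most $2U$. For $\calL_0$, take a shortest segment with
empty content for each choice of first and last edge.

For $j\ge1$, start with $\calL_{j-1}$ and all concatenations of two of its members.
Let $\pi$ be a segment to be covered, with content $S$ of size $j$. Suppose that
$\pre(\pi)$ ends at or after the start of $\suf(\pi)$. Then $\pi$ consists of
$\pre(\pi)$ and a final part of $\suf(\pi)$. Both have smaller content, so $\pi$ is
already covered.

Otherwise, call a segment an \emph{$S$-block} if its content is a proper subset of
$S$ whose union with $Z$ of its last vertex is $S$. Cutting off $S$-blocks greedily
from the part of $\pi$ before $\suf(\pi)$ gives
\begin{equation}
\label{eq:blocks}
\pi=\pi_1\pi_2\cdots\pi_r\,\sigma\,\tau .
\end{equation}
Here $\pi_1=\pre(\pi)$, all $\pi_l$ are $S$-blocks, and $\tau=\suf(\pi)$. The
remainder $\sigma$ is absent or has content properly contained in $S$. Substituting
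covers from $\calL_{j-1}$ for all the pieces gives a $(1+\eta)^{2j-2}$-cover of $\pi$
that again has the form~\eqref{eq:blocks}.

We search among all segments of this form with pieces in $\calL_{j-1}$. Fix an
$S$-block $\pi_1$, and a segment $\tau$ whose content together with $Z$ of its first
vertex is $S$. This fixes the end edges, content, heads and tails. Only the length
and the inner cost remain to be chosen.

Charge each inner stretch to the piece that contains its last edge. For every
$i\in S$, each block meets an $i$-border point after its start. Therefore the charge
to $\pi_1$ depends only on $\pi_1$, and the charge to $\pi_{l+1}$ only on $\pi_l$ and
$\pi_{l+1}$. The charge to $\sigma\tau$ depends only on $\pi_r$, $\sigma$ and $\tau$.
So the candidates are the walks from a source to a sink in an auxiliary
multigraph, along which length and inner cost are both additive. Its other nodes
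are the $S$-blocks in $\calL_{j-1}$, and its arcs into the sink correspond to the
choices of $\sigma$. Let $d$ be its number of nodes.

For each threshold $\Gamma=\delta(1+\eta)^l\le8U$, $l=0,1,\dots$, round the arc costs
down to multiples of $\eta\Gamma/d$. Find a shortest walk of rounded cost at most
$\Gamma$, by a search over pairs of a node and a rounded cost, and erase its loops.
The result has inner cost at most $(1+\eta)\Gamma$, and it is no longer than any
candidate of inner cost at most $\Gamma$. Add it to $\calL_j$. Also add a shortest
candidate of inner cost zero, if there is one. The cover of $\pi$ described above
has inner cost zero or in $[\delta,4U]$. One of the added segments is therefore a
$(1+\eta)^2$-cover of it, as required.

Finally, $\calL_k$ contains a cover of the optimal path. Its total cost is at most
$(1+\eta)^{2k+1}U\le(1+\varepsilon/3)U$. We return the cheapest path from $\vs$ to
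$\vg$ in $\calL_k$.

\emph{Running time.} There are $H=(N/\varepsilon)^{O(1)}$ thresholds, including zero,
and $\pi_1$ determines $S$. Thus $|\calL_0|\le n_B^2$ and
$|\calL_j|\le(H+2)|\calL_{j-1}|^2$, which gives
\[
|\calL_j|\le\bigl((H+2)n_B^2\bigr)^{2^j}.
\]
A member of $\calL_j$ consists of at most $|\calL_{j-1}|+2$ members of
$\calL_{j-1}$, so the paths have $(N/\varepsilon)^{O(2^k)}$ edges. All the work is
polynomial in these quantities. Lengths are handled exactly. Costs are sums of
positive terms and are needed only to relative error $O(\eta)$. They can be kept in
floating point with binary exponents, after decreasing $\eta$ by a constant factor.
\end{proof}

\section{Conclusions and future work}
\label{sec:conclusions}

For hard limits, the bound of one label per entry point is the first term of the
sequence $n_B,\ n_B^3,\ n_B^7,\ n_B^{15},\dots$. By Theorems~\ref{thm:labels}
and~\ref{thm:count}, each term is tight at vertices of bounded degree, up to a
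factor that depends only on $k$. For the exponential cost, exact polynomial-time
planning stops at one zone unless P${}={}$NP. Approximate planning is polynomial
for every fixed $k$, and the best possible exponent is $\Theta(2^k)$.

Several questions remain. For running time and for the number of edges in a path,
we have determined the exponent only up to a constant factor. Our results do not
say whether the single-zone running time of~\cite{SHS17} is optimal. Finally, the
constructions behind Theorems~\ref{thm:labels}--\ref{thm:hard} use finely tuned
lengths, and limits whose ratios are exponential in $k$. It would be useful to know
how the exponent depends on the ratio between the largest and smallest time scales.

\begin{thebibliography}{10}

\bibitem{B12} T.~Br\'azdil, K.~Chatterjee, A.~Ku\v{c}era and P.~Novotn\'y.
Efficient controller synthesis for consumption games with multiple resource types.
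In \emph{CAV}, 2012.

\bibitem{FJ15} J.~Fearnley and M.~Jurdzi\'nski.
Reachability in two-clock timed automata is PSPACE-complete.
\emph{Information and Computation} 243, 2015.

\bibitem{GR52} J.~A. Green and D.~Rees.
On semi-groups in which $x^r=x$.
\emph{Proc. Cambridge Philosophical Society} 48, 1952.

\bibitem{H92} R.~Hassin.
Approximation schemes for the restricted shortest path problem.
\emph{Mathematics of Operations Research} 17, 1992.

\bibitem{HO15} H.-M. Ho and J.~Ouaknine.
The cyclic-routing UAV problem is PSPACE-complete.
In \emph{FoSSaCS}, 2015. arXiv:1411.2874.

\bibitem{IP01} R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT.
\emph{Journal of Computer and System Sciences} 62, 2001.

\bibitem{M84} E.~Q.~V. Martins.
On a multicriteria shortest path problem.
\emph{European Journal of Operational Research} 16, 1984.

\bibitem{SHS17} O.~Salzman, B.~Hou and S.~Srinivasa.
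Efficient motion planning for problems lacking optimal substructure.
In \emph{ICAPS}, 2017. arXiv:1703.02582.

\bibitem{SO26} K.~Surur and M.~Ornik.
Resource-constrained shortest path with polytopic reset sets.
arXiv:2604.23480, 2026.

\bibitem{T15} R.~Takei, W.~Chen, Z.~Clawson, S.~Kirov and A.~Vladimirsky.
Optimal control with budget constraints and resets.
\emph{SIAM Journal on Control and Optimization} 53(2):712--744, 2015.

\end{thebibliography}
\end{document}
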